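# Minimax Local and Global Inference for Nonparanormal Graphical Models Beyond Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far sparsity can be relaxed in two inferential problems for high dimensional nonparanormal graphical models: testing one edge and constructing a confidence subgraph. We keep the usual regularity condition that the latent correlation matrix has eigenvalues in $[1/\nu,\nu]$ and absolute row sums at most $K$. For $n^{2+\epsilon}\le d=e^{o(n)}$, we find the minimax rates of both problems as functions of the degree and the $\ell_1$ norm of the precision matrix. With no sparsity at all, the smallest detectable edge has size $(\log d/n)^{\min(\omega,1/2)}$, where $\omega$ is an explicit function of $\nu$ and $K$. There is thus a critical value $K^*(\nu)$. Below it, a confidence subgraph attains the bounded-degree rate on every graph. Above it, every method loses a polynomial factor. The bounds match up to constants, except for a squared logarithm at the critical value. They rest on a sharp decay bound for the inverse of a correlation matrix.

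## 1 Introduction

A Gaussian graphical model represents conditional independence by the zeros of a precision matrix $\Theta=\Sigma^{-1}$. The nonparanormal model (Liu et al., 2009, 2012; Xue and Zou, 2012) keeps this representation when each coordinate is observed through an unknown increasing transformation.

Gu, Cao, Ning and Liu (2015) developed two kinds of inference for this model, from $n$ observations in dimension $d\gg n$. Local inference tests $\Theta_{jk}=0$. Global inference produces a confidence subgraph $\widehat G$, contained in the true graph $G^*$ with prescribed probability. Their theory restricts both $\Theta$ and $\Sigma$. Each column of $\Theta$ has at most $s=o(\sqrt n/\log d)$ nonzero entries and $\ell_1$ norm at most a constant $M$. In addition, their Assumption 4.2 requires

$$\nu^{-1}I\preceq\Sigma\preceq\nu I,\qquad \max_j\sum_k|\Sigma_{jk}|\le K. \tag{1.1}$$

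This paper asks what remains possible under (1.1) when $s$ and $M$ grow, or are unrestricted. If $K<2$, the Neumann series already bounds $M$, so we take $K>2$. The answer is governed by

$$\omega=\min_{1\le t\le \min\{(\nu+\nu^{-1})/2,\;K/2\}}\ \frac{\operatorname{arccosh}\{t/(t-\nu^{-1})\}}{\operatorname{arccosh}\{(K-t)/(t-\nu^{-1})\}}\ \in(0,1). \tag{1.2}$$

We make two contributions.

First, we find the minimax separation rates. Put

$$\lambda=\sqrt{\frac{\log d}{n}},\qquad A=\min\Big\{s\lambda,\ M^{1/(1-\omega)},\ \lambda^{-1}\Big\},\qquad b=\lambda\min\big\{A,\ A^{(1-2\omega)_+}\big\}. \tag{1.3}$$

For $\omega\ne1/2$, the local rate is $n^{-1/2}+b$ and the global rate is $\lambda+b$. In particular, (1.1) alone permits consistent inference on every edge of an arbitrary graph, even when $d$ is nearly exponential in $n$. The constants in (1.1) determine the exponent of the rate. For example, let $\nu=2$. If $K<9/2$, both sparsity assumptions can be deleted without changing the global rate $\lambda$. If $K>9/2$, they cannot.

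Second, we show that (1.1) forces the $m$th largest entry in each column of $\Theta$ to be $O(m^{-(1+\omega)/2})$, and we construct matrices attaining this order. These matrices give the lower bounds. For the upper bounds, we combine the decay with a polynomial-time procedure based on Kendall's tau.

### 1.1 Further Comparison with Related Work

The closest statistical work is Ren et al. (2015). For Gaussian data with bounded eigenvalues, they obtained the minimax entrywise rate $n^{-1/2}+s\lambda^2$ for $s\le c\lambda^{-2}$. Their capped-$\ell_1$ result gives the upper bound $n^{-1/2}+\lambda\min\{s\lambda,M\}$ whenever this is small. Barber and Kolar (2018) obtained root-$n$ inference from Kendall's tau when $s\log d=o(\sqrt n)$. Our rate agrees with these results when $\min\{s\lambda,M\}$ is bounded. When this quantity diverges, our rate is smaller by a power of it. Approximate sparsity of $\Theta$ cannot explain the improvement (Remark 4.6). Nor does it follow from the spectral bounds for covariance thresholding in Bickel and Levina (2008), which need rows in an $\ell_p$ ball with $p<1$.

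Lu (2026) found a rate exponent that depends on the condition number, for linear functionals in dense regression with $d$ proportional to $n$. Here $d$ is far larger than $n$, and consistency comes from the row sums.

In operator theory, Tessera (2009) used a regular tree to show that bounded row sums and a spectral gap do not bound the row sums of the inverse. Lemma 3.1 finds the exact extent of this failure for correlation matrices. It is an analogue, with no underlying geometry, of the decay theorem of Demko et al. (1984) for band matrices.

Several devices are borrowed. Hiding weak common neighbors in a lower bound is from Ren et al. (2015). Multiplying a matrix by a vector in dyadic pieces is from Cohen et al. (2001), and hard thresholding at an inflated sparsity level is from Jain et al. (2014). The decay proof uses truncated exponential weights in the manner of Agmon (1982), together with a periodization argument familiar from Bernstein-type inequalities (Boas, 1954).

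### 1.2 Organization of the Paper

Section 2 defines the model, Section 3 describes the procedures, and Section 4 states the upper and lower bounds. Section 5 concludes. The appendices contain all proofs.

### 1.3 Notation

For a vector $u$, let $|u|_{(1)}\ge|u|_{(2)}\ge\cdots$ be its ordered absolute entries. The standard basis vectors are $e_j$. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_{\max}$ is the largest absolute entry. The symbols $\odot$ and $\oplus$ denote the entrywise product and the direct sum. The numbers $\nu>1$ and $K>2$ are fixed. Unless stated otherwise, positive constants $c,C,c_1,C_1,\dots$ depend only on them.

## 2 Nonparanormal Graphical Models

We observe $n$ independent copies of $X\in\mathbb R^d$, where $(f_1(X_1),\dots,f_d(X_d))\sim N(0,\Sigma)$. The $f_j$ are unknown and strictly increasing, and $\Sigma$ is a correlation matrix. The edges of $G^*$ are the pairs $j\ne k$ with $\Theta_{jk}\neq0$.

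Kendall's tau matrix $\widehat T$ is the average of $\operatorname{sign}(X-X')\operatorname{sign}(X-X')^\top$ over all pairs of distinct observations $X,X'$. Its mean $T$ satisfies $\Sigma=\sin(\pi T/2)$ entrywise, which gives the estimator

$$\widehat\Sigma=\sin(\pi\widehat T/2). \tag{2.1}$$

For an integer $1\le s\le d$ and $1\le M\le\infty$, let $\mathcal P(s,M)$ be the set of correlation matrices satisfying (1.1) whose inverse has $\|\Theta\|_1\le M$ and at most $s$ nonzero entries per column. This is the class $\mathcal U(s,M)$ of Gu et al. (2015) combined with their Assumption 4.2. Their Assumption 4.1 concerns a limiting variance and plays no role here. Both $s$ and $M$ may depend on $n$, and $\mathcal P(d,\infty)$ imposes only (1.1).

## 3 Inference for Nonparanormal Graphical Models

### 3.1 Decay of the Precision Matrix

**Lemma 3.1.** If a correlation matrix $\Sigma$ satisfies (1.1), then every column $\theta$ of $\Sigma^{-1}$ satisfies

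$$|\theta|_{(m)}\le Cm^{-(1+\omega)/2},\qquad 1\le m\le d. \tag{3.1}$$

For every $\nu>1$ and $K>2$, the exponent cannot be improved.

Hence, for a constant $C_1\ge1$ and every $\Sigma\in\mathcal P(s,M)$, all columns of $\Theta$ belong to the convex set

$$\mathcal B=\Big\{u:\ \|u\|_1\le M,\ \ \sum_{i\le m}|u|_{(i)}\le C_1m^{(1-\omega)/2}\ \text{ for all }m\le d\Big\}.$$

### 3.2 Initial Estimator: Multiscale Thresholding

We solve $\Sigma u=e_j$ iteratively, using three operations.

- $\Pi$ is the Euclidean projection onto $\mathcal B$, a convex quadratic program of polynomial size.
- $H$ keeps the $s'=(1+\lceil\nu^4\rceil)s$ entries of largest magnitude, or all entries if $s'\ge d$.
- For $m\in\{1,2,4,\dots\}$, the vector $u^{[m]}$ keeps the entries of $u$ ranked $m,\dots,2m-1$ in magnitude.

Ties are broken by index, and all sums over $m$ run over these dyadic values.

Let $i_{\max}=\lceil\nu^4\log(1/\lambda)\rceil$. Form disjoint batches of sizes $n_0=\lfloor n/2\rfloor$ and $n_i=\lfloor n/(4i^2)\rfloor$ for $1\le i\le i_{\max}$. Let $\widehat\Sigma^{(i)}$ be (2.1) computed from batch $i$, and let $\lambda_i=\sqrt{\log d/n_i}$. Estimate the product $\Sigma u$ by

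$$\mathcal S_i(u)=\sum_{m\le\lambda_i^{-2}}\operatorname{soft}\Big(\widehat\Sigma^{(i)}u^{[m]};\ C_2\lambda_i\|u^{[m]}\|_2\Big),$$

where $\operatorname{soft}(x;\zeta)=\operatorname{sign}(x)(|x|-\zeta)_+$ entrywise and $C_2$ is a large constant. The row sum bound makes each $\Sigma u^{[m]}$ approximately sparse. The noise in its estimate is proportional to $\|u^{[m]}\|_2$, so small pieces can be thresholded far below $\lambda$.

For each $j$, start from $u=0$ and, for $i=i_{\max},\dots,1$ in this order, update

$$u\leftarrow\Pi H\big[u+\nu^{-1}\{e_j-\mathcal S_i(u)\}\big]. \tag{3.2}$$

From the last iterate, form $\widehat u_j=\sum_{m\le\lambda^{-2}}u^{[m]}$.

### 3.3 Local and Global Graph Inference

We apply the usual one-step correction (Janková and van de Geer, 2015) on the remaining batch:

$$\widehat\Theta_{jk}=e_k^\top\widehat u_j+e_j^\top\widehat u_k-\widehat u_j^\top\widehat\Sigma^{(0)}\widehat u_k.$$

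Let $L=\log^2(e+A)$ if $\omega=1/2$, and $L=1$ otherwise. With $C_3$ from Theorem 4.2, the level $1-\alpha$ confidence interval is

$$\widehat\Theta_{jk}\pm C_3\Big\{\sqrt{\log(4/\alpha)/n}+Lb\Big\}. \tag{3.3}$$

The local test rejects when this interval excludes zero. The confidence subgraph is

$$\widehat G=\big\{(j,k):\ j\ne k,\ |\widehat\Theta_{jk}|>C_3(\lambda+Lb)\big\}. \tag{3.4}$$

## 4 Theory of Local and Global Inference

**Assumption 4.1.** As $n\to\infty$, $\log d=o(n)$ and $d\ge n^\xi$ for a fixed $\xi>2$.

The upper bounds need only $d\ge n$ in place of the second condition.

### 4.1 Upper Bounds

**Theorem 4.2.** Under Assumption 4.1, there is a constant $C_3$ such that the following holds for all large $n$, uniformly over $s$, $M$, $\Sigma\in\mathcal P(s,M)$ and the transformations. For all $j,k$ and $1\le x\le6\log d$,

$$\mathbb P\Big\{|\widehat\Theta_{jk}-\Theta_{jk}|>C_3\big(\sqrt{x/n}+Lb\big)\Big\}\le2e^{-x}+4d^{-2},$$

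$$\mathbb P\Big\{\|\widehat\Theta-\Theta\|_{\max}>C_3(\lambda+Lb)\Big\}\le4d^{-2}.$$

Thus (3.3) has coverage at least $1-\alpha$ for large $n$. With probability at least $1-4d^{-2}$, the graph (3.4) is contained in $G^*$ and contains every edge with $|\Theta_{jk}|>2C_3(\lambda+Lb)$.

### 4.2 Lower Bounds

**Theorem 4.3.** Suppose Assumption 4.1 holds, $s\ge4$ and $M\ge4C_1$. For each $\epsilon>0$ there is $c=c(\nu,K,\xi,\epsilon)>0$ such that the following holds for all large $n$, even if the data are known to be Gaussian.

(a) Fix $j\ne k$. Every test of $\Theta_{jk}=0$ with level $\alpha$ over $\mathcal P(s,M)$ has power at most $\alpha+\epsilon$ at some $\Sigma\in\mathcal P(s,M)$ with $|\Theta_{jk}|\ge c(n^{-1/2}+b)$.

(b) Suppose $\mathbb P(\widehat G\subseteq G^*)\ge1-\alpha$ throughout $\mathcal P(s,M)$. Then some $\Sigma\in\mathcal P(s,M)$ has an edge with $|\Theta_{jk}|\ge c(\lambda+b)$ that belongs to $\widehat G$ with probability at most $\alpha+\epsilon$.

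**Remark 4.4.** The local rate is of order $n^{-1/2}$ exactly when $s\log d=O(\sqrt n)$, as in Ren et al. (2015). This agrees with Remark 4.6 of Gu et al. (2015). The weaker scaling $s^2\log d=o(n)$ quoted in their introduction is not sufficient.

### 4.3 Phase Transition Without Sparsity

**Corollary 4.5.** Define

$$K^*(\nu)=\begin{cases}\nu(\nu^2+3)/(\nu^2-1),&1<\nu\le\sqrt3,\\ 9/\nu,&\sqrt3\le\nu\le2,\\ \nu^{-1}+2\nu/(\nu-1),&\nu\ge2.\end{cases}$$

Under Assumption 4.1, the local and global minimax separation rates over $\mathcal P(d,\infty)$ are both of order

$$\sqrt{\frac{\log d}{n}}\quad\text{if }K<K^*(\nu),\qquad\qquad\Big(\frac{\log d}{n}\Big)^{\omega}\ \text{ with }\omega<\tfrac12\quad\text{if }K>K^*(\nu).$$

At $K=K^*(\nu)$, they lie between constant multiples of $\lambda$ and $\lambda\log^2(1/\lambda)$.

**Remark 4.6.** The first regime is not a consequence of a hidden bound on $M$. For every $K>2$, Lemma B.2 gives matrices in the class with $\|\Theta\|_1\asymp d^{(1-\omega)/2}$.

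The decay (3.1) does not suffice either. In the proof of Theorem 4.3, take $\Gamma=(1)$ and $h=\lfloor\lambda^{-2/(1+\omega)}\rfloor$. The resulting matrices satisfy the eigenvalue bounds and (3.1), though not the row sum bound. They hide an edge of order $(\log d/n)^{\omega/(1+\omega)}$. This exceeds the rate in Corollary 4.5 by a polynomial factor for every $\omega\in(0,1)$.

## 5 Conclusions

Under (1.1), root-$n$ inference on one edge needs the familiar sparsity condition. A confidence subgraph can attain the rate $\sqrt{\log d/n}$ without any sparsity when $K<K^*(\nu)$, and cannot when $K>K^*(\nu)$. We have not closed the logarithmic gap at $K=K^*(\nu)$ or determined the rates for $d\le n^2$. The procedures also use the constants that define the class, and we do not study adaptation to them.

## A Proof of Lemma 3.1

Throughout the appendices, $t$ is a minimizer in (1.2), and $a,\beta,\ell,\mu>0$ are defined by

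$$a=t-\nu^{-1},\qquad a\cosh\beta=t,\qquad a\cosh\ell=K-t,\qquad \mu=\frac{\omega\sinh\beta}{\sinh\ell}. \tag{A.1}$$

Thus $\beta=\omega\ell$, $\mu<1$ and $t+a\le\nu$. The main tool is an inequality that converts the eigenvalue bounds into a weighted estimate.

**Lemma A.1.** If $\Sigma$ is a correlation matrix with $\nu^{-1}I\preceq\Sigma\preceq\nu I$, then for all $g,z\in\mathbb R^d$,

$$\underbrace{\sum_{j,k}\Sigma_{jk}g_jg_k\cosh\{\omega(z_j-z_k)\}}_{\text{(i)}}\ \ge\ \mu\underbrace{\Big\{K\|g\|_2^2-\sum_{j,k}|\Sigma_{jk}g_jg_k|\cosh(z_j-z_k)\Big\}}_{\text{(ii)}}.$$

Its proof is in Appendix C.1.

*Proof of Lemma 3.1.* We may take $\theta=\Theta e_1$. Then $\Sigma\theta=e_1$, $\|\theta\|_2\le\nu$ and $1\le\theta_1\le\nu$. Fix $0<y\le1$ and define

$$p_j=\max(|\theta_j|,y)^{1/(1+\omega)},\qquad \phi_j=\min(1,|\theta_j|/y).$$

Apply Lemma A.1 with $z_j=\log p_j$ and $g_j=\theta_jp_j^{-\omega}$. Note that $|g_j|=p_j\phi_j$.

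**Bounding term (i):** By symmetry of $\Sigma$,

$$\text{(i)}=\sum_k(\Sigma\theta)_k\,\theta_kp_k^{-2\omega}=\theta_1p_1^{-2\omega}\le\nu.$$

**Bounding term (ii):** The row sum bound gives $K\|g\|_2^2\ge\frac12\sum_{j,k}|\Sigma_{jk}|(g_j^2+g_k^2)$. Also, $|g_jg_k|\cosh(z_j-z_k)=\phi_j\phi_k(p_j^2+p_k^2)/2$. Hence

$$\text{(ii)}\ge\frac12\sum_{j,k}|\Sigma_{jk}|(\phi_j-\phi_k)(p_j^2\phi_j-p_k^2\phi_k).$$

Both $p_j$ and $\phi_j$ are nondecreasing in $|\theta_j|$, so each product is at least $\max(p_j,p_k)^2(\phi_j-\phi_k)^2$. Combining the two bounds,

$$\frac12\sum_{j,k}|\Sigma_{jk}|\max(p_j,p_k)^2(\phi_j-\phi_k)^2\le\nu/\mu. \tag{A.2}$$

**Bounding the small entries:** Let $v_j=(1-\phi_j)\theta_j$. Expanding the square gives

$$v^\top\Sigma v=\sum_j(1-\phi_j)^2\theta_j(\Sigma\theta)_j-\frac12\sum_{j,k}\Sigma_{jk}\theta_j\theta_k(\phi_j-\phi_k)^2.$$

The first sum vanishes because $\phi_1=1$. If $\phi_j\ne\phi_k$ and $|\theta_j|\ge|\theta_k|$, then $|\theta_k|\le y$, and so

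$$|\theta_j\theta_k|\le p_j^{1+\omega}y\le p_j^2\,y^{2\omega/(1+\omega)}.$$

Now (A.2) and $\Sigma\succeq\nu^{-1}I$ yield $\|v\|_2^2\le\nu^2\mu^{-1}y^{2\omega/(1+\omega)}$.

Whenever $y/4<|\theta_j|\le y/2$, we have $|v_j|\ge y/8$. There are therefore at most $Cy^{-2/(1+\omega)}$ such indices. Sum this bound over $y=1,\frac12,\frac14,\dots$, and use $\|\theta\|_2\le\nu$ for the entries above $1/2$. We obtain $\#\{j:|\theta_j|\ge x\}\le Cx^{-2/(1+\omega)}$ for all $x>0$, which is (3.1).

Sharpness follows from Lemma B.2(c) below. □

## B Proof of Results in Section 4

### B.1 Proof of Theorem 4.2

We need a concentration bound that is essentially due to Barber and Kolar (2018). Appendix C.2 gives a proof for completeness.

**Lemma B.1.** Suppose (1.1) holds and $\widehat\Sigma$ is computed from $n'\ge2$ observations. For fixed $u,v$ and $x\ge1$, with probability at least $1-2e^{-x}-d^{-6}$,

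$$|u^\top(\widehat\Sigma-\Sigma)v|\le C\|u\|_2\|v\|_2\Big(\sqrt{\frac x{n'}}+\frac x{n'}\Big)+C\|u\|_1\|v\|_1\frac{\log d}{n'}.$$

*Proof of Theorem 4.2.* Define $\rho(m)=\min(m^{-\omega/2},Mm^{-1/2})$ and

$$\varepsilon(y)=\sum_m\rho(m)\min\big\{\sqrt s\,y,\ m^{1/4}y^{1/2},\ 1\big\}.$$

This function is nondecreasing. It satisfies $\varepsilon(\lambda)\ge\lambda$ and $\varepsilon(qy)\le q\varepsilon(y)$ for $q\ge1$. Every $u\in\mathcal B$ obeys

$$\|u^{[m]}\|_2\le\sqrt m\,|u|_{(m)}\le C_1\rho(m),\qquad\|u^{[m]}\|_1\le\sqrt m\,\|u^{[m]}\|_2. \tag{B.1}$$

Since $\mathcal B$ is closed under setting coordinates to zero, $\Pi$ does not enlarge supports. Every iterate therefore lies in $\mathcal B$ and has at most $s'$ nonzero entries. In particular, $u^{[m]}\neq0$ implies $m\le s'$. For large $n$ we also have $i_{\max}\le d$ and $\lambda_i\le3i\lambda\le1$ for $1\le i\le i_{\max}$.

**Bounding the error of $\mathcal S_i$:** The iterate $u$ entering stage $i$ is independent of batch $i$. Apply Lemma B.1 conditionally, with $x=6\log d$, to each coordinate, piece, stage and column. There are at most $d^4$ applications. With probability at least $1-3d^{-2}$, every piece with $m\le\lambda_i^{-2}$ satisfies

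$$\|(\widehat\Sigma^{(i)}-\Sigma)u^{[m]}\|_\infty\le C(\lambda_i+\sqrt m\lambda_i^2)\|u^{[m]}\|_2\le\zeta:=C_2\lambda_i\|u^{[m]}\|_2.$$

We work on this event.

The error $r=\operatorname{soft}(\widehat\Sigma^{(i)}u^{[m]};\zeta)-\Sigma u^{[m]}$ satisfies $|r_k|\le\min\{2\zeta,|(\Sigma u^{[m]})_k|\}$. Moreover, $\|\Sigma u^{[m]}\|_1\le K\sqrt m\|u^{[m]}\|_2$. For every set $S$ with $|S|\le s+s'$, it follows that

$$\|r_S\|_2^2\le\min\big\{4|S|\zeta^2,\ 2\zeta K\sqrt m\|u^{[m]}\|_2\big\}\le C\|u^{[m]}\|_2^2\min\{s\lambda_i^2,\sqrt m\lambda_i,1\}.$$

A nonzero omitted piece has $\lambda_i^{-2}<m\le s'$. For such a piece the last minimum is bounded below by a constant, so its error $\|\Sigma u^{[m]}\|_2^2\le\nu^2\|u^{[m]}\|_2^2$ obeys the same final bound. Summing the norms and using (B.1),

$$\|\{\mathcal S_i(u)-\Sigma u\}_S\|_2\le C\varepsilon(\lambda_i)\le Ci\,\varepsilon(\lambda). \tag{B.2}$$

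**Bounding the error of $\widehat u_j$:** Let $\theta=\Theta e_j$, and let $z$ be the vector in square brackets in (3.2). Then

$$z-\theta=(I-\nu^{-1}\Sigma)(u-\theta)-\nu^{-1}\{\mathcal S_i(u)-\Sigma u\}.$$

Let $S_0$ be the set kept by $H$, and put $S=S_0\cup\operatorname{supp}\theta$. If $s'<d$, then $S\setminus S_0$ has at most $s$ elements, while $S_0\setminus\operatorname{supp}\theta$ has at least $\nu^4s$. The entries of $z$ on the second set dominate those on the first in magnitude, and they equal the entries of $z-\theta$. Therefore

$$\|Hz-\theta\|_2\le\|(z-\theta)_S\|_2+\|z_{S\setminus S_0}\|_2\le(1+\nu^{-2})\|(z-\theta)_S\|_2.$$

This bound is trivial if $s'\ge d$.

The projection $\Pi$ does not increase the distance to $\theta\in\mathcal B$, and $I-\nu^{-1}\Sigma$ has spectral norm at most $1-\nu^{-2}$. By (B.2), the next iterate $u^+$ satisfies

$$\|u^+-\theta\|_2\le(1-\nu^{-4})\|u-\theta\|_2+Ci\,\varepsilon(\lambda).$$

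The last iterate thus has error at most

$$\nu\lambda+C\varepsilon(\lambda)\sum_{i\ge1}i(1-\nu^{-4})^{i-1}\le C\varepsilon(\lambda).$$

The nonzero pieces removed in forming $\widehat u_j$ have $\lambda^{-2}<m\le s'$, so their norms sum to at most $C\varepsilon(\lambda)$. The nonzero pieces retained have $m\le\min(s',\lambda^{-2})$, which gives $\sqrt m\lambda\le C\min\{\sqrt s\lambda,m^{1/4}\lambda^{1/2},1\}$. Consequently,

$$\|\widehat u_j-\Theta e_j\|_2\le C\varepsilon(\lambda),\qquad\lambda\|\widehat u_j\|_1\le C\varepsilon(\lambda),\qquad\|\widehat u_j\|_2\le C. \tag{B.3}$$

**Bounding $\varepsilon(\lambda)$:** We claim that $\varepsilon(\lambda)^2\le CLb$. If $s\lambda\le1$, then $\varepsilon(\lambda)\le C\sqrt s\lambda$ and $b=s\lambda^2$, as required.

Otherwise $A\ge1$. Each term with $m\le A^2$ is at most $\lambda^{1/2}m^{1/4-\omega/2}$, and these terms sum to at most $C(Lb)^{1/2}$. For $m>A^2$ there are two cases.

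- If $A=s\lambda$ or $A=\lambda^{-1}$, the term is at most $m^{-\omega/2}(\lambda A)^{1/2}$.
- If $A=M^{1/(1-\omega)}$, the term is at most $A^{1-\omega}m^{-1/4}\lambda^{1/2}$.

In both cases the sum over $m>A^2$ is at most $C\lambda^{1/2}A^{1/2-\omega}\le Cb^{1/2}$. This proves the claim.

**Bounding the final error:** Direct expansion gives

$$\widehat\Theta_{jk}-\Theta_{jk}=-(\widehat u_j-\Theta e_j)^\top\Sigma(\widehat u_k-\Theta e_k)-\widehat u_j^\top(\widehat\Sigma^{(0)}-\Sigma)\widehat u_k.$$

By (B.3), the first term is at most $CLb$ in absolute value. Batch $0$ is independent of the vectors $\widehat u_j$. Lemma B.1 and (B.3) therefore bound the second term by $C(\sqrt{x/n}+Lb)$, outside an event of probability at most $2e^{-x}+d^{-6}$. This proves the first assertion. The second follows by taking $x=6\log d$ and a union bound over $j,k$. □

### B.2 Proof of Theorem 4.3

The next lemma supplies a matrix whose inverse decays as slowly as Lemma 3.1 allows, with some room left in (1.1) for a perturbation. Its proof is in Appendix C.3.

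**Lemma B.2.** There is $c_1\in(0,1)$ with the following property. For every $N\ge1$, there are a $D\times D$ correlation matrix $\Gamma$ and a set $V$ of $m$ coordinates, with $c_1N\le m\le D\le N$, such that for $w=m^{-1/2}\mathbf 1_V$:

(a) $\nu^{-1}I+c_1ww^\top\preceq\Gamma\preceq\nu I-c_1ww^\top$;

(b) all absolute row sums of $\Gamma$ are at most $K$, and those of rows in $V$ are at most $K-c_1$;

(c) $(\Gamma^{-1})_{1k}\ge c_1m^{-(1+\omega)/2}$ for every $k\in V$.

*Proof of Theorem 4.3.* Up to a factor of two, it suffices to prove the lower bounds $b$, $n^{-1/2}$ and $\lambda$ separately. We begin with $b$.

**Construction:** Let $A_0=A$ if $\omega<1/2$, and $A_0=\min(A,1)$ otherwise. Then $b=\lambda A_0\max(1,A_0)^{-2\omega}$, and $A_0/\lambda\ge4$ for large $n$. Choose $c_3\le1/4$ with $4C_1c_3^{(1-\omega)/2}\le1$. For a small constant $c_2=c_2(\nu,K,\xi)$, set

$$N=\max(1,c_3A_0^2),\qquad h=\lfloor A_0/(2\lambda)\rfloor,\qquad\delta^2=c_2h\lambda^2.$$

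Since $A_0\le\min(s\lambda,\lambda^{-1})$, we have $N\le\min(s/4,\lambda^{-2})$, $h\le\min(s/2,\lambda^{-2})$ and $\delta^2\le c_2$.

Take $\Gamma$ and $w$ from Lemma B.2, and define

$$\Sigma_0=\Gamma\oplus\Gamma\oplus I_{d-2D},\qquad\bar w=w\oplus w\oplus0,\qquad\Sigma_v=\Sigma_0+\delta(\bar wv^\top+v\bar w^\top).$$

Here $v$ is $h^{-1/2}$ times the indicator of a uniformly random $h$-subset of the last $d-2D$ coordinates. After relabeling, the tested nodes $j,k$ are the first coordinates of the two copies of $\Gamma$.

**Membership in $\mathcal P(s,M)$:** The matrix $\Sigma_v$ has unit diagonal. For a vector $x=(x_1,x_2,x_3)$ split along the three blocks, the perturbation changes the quadratic form by at most

$$\delta(w^\top x_1)^2+\delta(w^\top x_2)^2+2\delta\|x_3\|_2^2.$$

By Lemma B.2(a), the eigenvalue bounds hold when $c_2$ is small.

The absolute sum of a row in either copy of $V$ increases by

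$$\delta\sqrt{h/m}=\sqrt{c_2}\,h\lambda/\sqrt m\le\sqrt{c_2/(c_1c_3)}\le c_1. \tag{B.4}$$

A row in the support of $v$ has absolute sum $1+2\lambda\sqrt{c_2m}\le2$. Other rows are unchanged, so (1.1) holds.

Outside one block of size $2D+h\le s$, the matrix $\Sigma_v$ is the identity. This gives the degree bound.

Finally, split a column of $\Sigma_v^{-1}$ as $(\theta',\theta'')$, where $\theta'$ holds the first $2D$ entries. Lemma 3.1 gives $\|\theta'\|_1\le C_1(2D)^{(1-\omega)/2}$. The last $d-2D$ equations of the linear system defining this column, together with (B.4), give $\|\theta''\|_1\le1+\|\theta'\|_1$. Therefore

$$\|\Sigma_v^{-1}\|_1\le4C_1N^{(1-\omega)/2}\le M,$$

where we used $A_0^{1-\omega}\le M$ and $M\ge4C_1$. All these checks also apply to $\Sigma_0$.

**Separation:** Clearly $(\Sigma_0^{-1})_{jk}=0$. The leading $2D\times2D$ block of $\Sigma_v^{-1}$ is the inverse of $\Gamma\oplus\Gamma-\delta^2(w\oplus w)(w\oplus w)^\top$. The Sherman–Morrison formula and Lemma B.2(c) give

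$$(\Sigma_v^{-1})_{jk}=\frac{\delta^2(e_1^\top\Gamma^{-1}w)^2}{1-2\delta^2w^\top\Gamma^{-1}w}\ge c_1^2\delta^2m^{-\omega}\ge cb.$$

**Indistinguishability:** Let $P_0$ and $P_v$ be the laws of the Gaussian samples, and let $\bar P$ be the average of $P_v$ over $v$. Put $\tilde w=\Sigma_0^{-1/2}\bar w$ and $B_v=\delta(\tilde wv^\top+v\tilde w^\top)$. Then $\|\tilde w\|_2^2\le2\nu$ and $\tilde w\perp v$. For $2\nu c_2\le1/2$, a Gaussian integral gives

$$\int\frac{dP_v\,dP_{v'}}{dP_0}=\det(I-B_vB_{v'})^{-n/2}=\big(1-\delta^2\|\tilde w\|_2^2\,v^\top v'\big)^{-n}\le d^{\,4\nu c_2Y},$$

where $Y=h\,v^\top v'$ is the overlap of the two supports.

For independent $v,v'$, the variable $Y$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Since $h,D\le n$,

$$1+\chi^2(\bar P,P_0)\le\exp\Big(\frac{h^2d^{4\nu c_2}}{d-2D}\Big)\le\exp\big(2d^{\,2/\xi+4\nu c_2-1}\big).$$

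Choose $4\nu c_2<1-2/\xi$. The total variation distance between $\bar P$ and $P_0$ then tends to zero, so every level $\alpha$ test has power at most $\alpha+o(1)$ at some $\Sigma_v$. A valid confidence subgraph yields the level $\alpha$ test $\mathbb 1\{(j,k)\in\widehat G\}$. This proves the lower bound $b$ in both (a) and (b).

**The remaining terms:** Consider the matrix that differs from $I$ by a single correlation $r$. For small $r>0$ it belongs to $\mathcal P(s,M)$, and its one edge has magnitude at least $r$.

For (a), take $r=cn^{-1/2}$. The Kullback–Leibler divergence from the sample law under $I$ is $-\frac n2\log(1-r^2)\le c^2$, and Pinsker's inequality applies.

For (b), take $r=\lambda/2$ and place it on one of $\lfloor d/2\rfloor$ disjoint pairs, chosen uniformly. The chi-square divergence of this mixture from the law under $I$ is

$$\frac{(1-r^2)^{-n}-1}{\lfloor d/2\rfloor}\le\frac{\sqrt d}{\lfloor d/2\rfloor}\to0.$$

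Under $I$, the graph $\widehat G$ has an edge with probability at most $\alpha$. Under one of these alternatives, it therefore has an edge with probability at most $\alpha+o(1)$. □

### B.3 Proof of Corollary 4.5

*Proof.* For $s=d$ and $M=\infty$, we have $A=\lambda^{-1}$ and $b=\lambda^{\min(1,2\omega)}$.

It remains to locate $\omega=1/2$. By the identity $\cosh2x=2\cosh^2x-1$, the ratio in (1.2) at a point $t'$ is greater than, equal to, or less than $1/2$ according as $K$ is less than, equal to, or greater than

$$q(t')=\nu^{-1}+\frac{2t'^2}{t'-\nu^{-1}}.$$

Since $q(t')>2t'$, the constraint $t'\le K/2$ does not affect the comparison of $K$ with $\min q$. The function $q$ is convex, with unconstrained minimum at $2/\nu$. Its minimum over $[1,(\nu+\nu^{-1})/2]$ is $K^*(\nu)$. □

## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma A.1

*Proof.* We approximate $\cosh\omega x$ by a trigonometric series, which the eigenvalues control. Put $\psi(x)=\cosh\omega x-\mu\cosh x$.

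**Optimality of $t$:** Regard $\beta$ and $\ell$ as functions of $t$ through (A.1). Differentiation gives $a\beta'\sinh\beta=1-\cosh\beta$ and $a\ell'\sinh\ell=-(1+\cosh\ell)$. At the minimizer, therefore,

$$(\beta/\ell)'=\frac{1+\mu-\psi(\ell)}{a\ell\sinh\beta}.$$

If $\psi(\ell)<1+\mu$, then $t=1$. If $\psi(\ell)>1+\mu$, then $t$ is the right endpoint in (1.2). That endpoint cannot be $K/2$, where the ratio equals one, so in this case $t+a=\nu$.

**A periodic majorant:** The ratio $\sinh(\omega x)/\sinh x$ decreases on $x>0$. Hence the even function $\psi$ increases on $[0,\ell]$ and decreases on $[\ell,\infty)$. For $0\le y\le\ell$,

$$\psi(\ell+y)-\psi(\ell-y)=2\sinh\beta\,(\sinh\omega y-\omega\sinh y)\le0.$$

In particular, $\psi(x)\le\psi(0)$ for $x\ge2\ell$. Let $\tilde\psi$ be the $2\ell$-periodic extension of $\psi$ from $[-\ell,\ell]$. These facts give $\psi\le\tilde\psi\le\psi(\ell)$ on $\mathbb R$. Direct integration yields the absolutely convergent series

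$$\tilde\psi(x)=\frac{\omega\sinh\beta}{\ell}\sum_{r\in\mathbb Z}(-1)^r\Big\{\frac1{\omega^2+(\pi r/\ell)^2}-\frac1{1+(\pi r/\ell)^2}\Big\}e^{\mathrm i\pi rx/\ell}.$$

Define $P=(1-\eta)\psi(\ell)+\eta\tilde\psi$. If $\psi(\ell)\le1+\mu$, take $\eta=0$. Otherwise choose $\eta\in(0,1)$ so that $P(0)=1+\mu$, which is possible because $\tilde\psi(0)=1-\mu$. In both cases,

$$P(\ell)=\psi(\ell),\qquad P(0)\le1+\mu,\qquad(t-1)\{P(0)-1-\mu\}=0. \tag{C.1}$$

Since $\psi(\ell)\ge1-\mu>0$, we can write $P(x)=\sum_r(-1)^rw_re^{\mathrm i\pi rx/\ell}$ with all $w_r\ge0$. The odd coefficients vanish unless $t+a=\nu$.

The remainder $E(x)=\cosh\omega x-P(x)$ satisfies

$$|E(x)|\le\mu\cosh x. \tag{C.2}$$

The upper bound follows from $P\ge\psi$. For the lower bound, on $[0,\ell]$ the function $E(x)=(1-\eta)\{\cosh\omega x-\psi(\ell)\}+\eta\mu\cosh x$ increases from $E(0)\ge-\mu$. For $x\ge\ell$, we have $E(x)\ge\cosh\beta-\psi(\ell)>0$.

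**Bounding the quadratic form:** For real $y$, the sum $\sum_{j,k}\Sigma_{jk}g_jg_ke^{\mathrm iy(z_j-z_k)}$ is the Hermitian form of $\Sigma$ at a vector of norm $\|g\|_2$. It lies between $\nu^{-1}\|g\|_2^2$ and $\nu\|g\|_2^2$. Let $W_0$ and $W_1$ be the sums of $w_r$ over even and odd $r$. Then

$$\sum_{j,k}\Sigma_{jk}g_jg_kP(z_j-z_k)\ge\{(t-a)W_0-(t+a)W_1\}\|g\|_2^2.$$

Since $P(0)=W_0-W_1$ and $P(\ell)=W_0+W_1$, (A.1) shows that the coefficient in braces equals

$$tP(0)-aP(\ell)=\mu K+t\{P(0)-1-\mu\}.$$

By (C.2), every term of the next sum is nonnegative. Keeping only the diagonal terms gives

$$\sum_{j,k}\big\{\Sigma_{jk}g_jg_kE(z_j-z_k)+\mu|\Sigma_{jk}g_jg_k|\cosh(z_j-z_k)\big\}\ge\{1+\mu-P(0)\}\|g\|_2^2.$$

Adding the two inequalities and using (C.1) proves the lemma. □

### C.2 Proof of Lemma B.1

*Proof.* Taylor's theorem gives $\widehat\Sigma-\Sigma=\frac\pi2F\odot(\widehat T-T)+Q$, where $F_{jk}=(1-\Sigma_{jk}^2)^{1/2}$ and $\|Q\|_{\max}\le\frac{\pi^2}8\|\widehat T-T\|_{\max}^2$. By Hoeffding's inequality for U-statistics and a union bound, $\|Q\|_{\max}\le C\log d/n'$ with probability at least $1-d^{-6}$. This accounts for the second term of the bound.

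The statistic $u^\top(F\odot\widehat T)v$ is a U-statistic. Its kernel is distributed as $u^\top(F\odot SS^\top)v$, where $S=\operatorname{sign}(Z)$ and $Z\sim N(0,\Sigma)$.

Write $Z=Y+\nu^{-1/2}W$, with $W$ standard normal and independent of $Y\sim N(0,\Sigma-\nu^{-1}I)$. Given $Y$, the signs are independent, and the mean of $S_j$ is a $\sqrt\nu$-Lipschitz function of $Y_j$. Hoeffding's lemma and Gaussian concentration give $\mathbb Ee^{u^\top S}\le e^{(1+\nu^2)\|u\|_2^2/2}$. Hence $(u^\top S)(v^\top S)$ has sub-exponential norm at most $C\|u\|_2\|v\|_2$.

The power series of $1-\sqrt{1-x^2}$ has nonnegative coefficients summing to one. By the Schur product theorem, $\mathbf 1\mathbf 1^\top-F$ is a correlation matrix, say of a Gaussian vector $U$ independent of $S$. Thus

$$u^\top(F\odot SS^\top)v=(u^\top S)(v^\top S)-\mathbb E_U\big[\{(u\odot U)^\top S\}\{(v\odot U)^\top S\}\big].$$

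Since $\mathbb E\|u\odot U\|_2\|v\odot U\|_2\le\|u\|_2\|v\|_2$, the kernel also has sub-exponential norm at most $C\|u\|_2\|v\|_2$.

A U-statistic of order two is an average of means of $\lfloor n'/2\rfloor$ independent kernels (Hoeffding, 1963). By Jensen's inequality, the Bernstein bound for such a mean applies to it. This gives the first term. □

### C.3 Proof of Lemma B.2

*Proof.* **Construction:** Let $x_r=\lceil e^{\ell r}+B\rceil$ for $r\ge0$. Choose the constant $B>1$ so large that $B(\cosh\ell-1)\ge1$ and $(t-1)/(B^2-1)\le1-\nu^{-1}$. Then

$$e^{\ell r}\le x_r\le(B+2)e^{\ell r},\qquad x_{r-1}+x_{r+1}\le2x_r\cosh\ell. \tag{C.3}$$

For $R\ge2$, take one root coordinate, labeled $1$, and disjoint levels $V_1,\dots,V_R$ with $|V_r|=x_r^2$. Put $\kappa=\min\{a/2,\,1-\nu^{-1},\,1/x_1\}$. Let $\Gamma$ be symmetric with unit diagonal and the following off-diagonal entries:

- $(t-1)/(x_r^2-1)$ within $V_r$;
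- $-a/(2x_rx_{r+1})$ between $V_r$ and $V_{r+1}$;
- $-\kappa/x_1$ between the root and $V_1$.

All other entries are zero. Set $V=V_R$ and $m=x_R^2$.

**Row sums:** The root has absolute row sum $1+\kappa x_1\le2$. By (C.3) and $\kappa\le ax_0/2$, a row in $V_r$ has absolute sum at most

$$t+\frac{a(x_{r-1}+x_{r+1})}{2x_r}\le t+a\cosh\ell=K.$$

For $r=R$, the term $ax_{R+1}/(2x_R)\ge a/2$ is absent. This proves (b).

**Eigenvalues:** A vector supported on $V_r$ with sum zero is an eigenvector, with eigenvalue $1-(t-1)/(x_r^2-1)\in[\nu^{-1},1]$. The orthogonal complement of all such vectors has the orthonormal basis $e_1,\mathbf 1_{V_1}/x_1,\dots,\mathbf 1_{V_R}/x_R$, whose last element is $w$. In this basis, $\Gamma$ is a tridiagonal matrix $J$ with quadratic form

$$y_0^2-2\kappa y_0y_1+t\sum_{r=1}^Ry_r^2-a\sum_{r=1}^{R-1}y_ry_{r+1}.$$

The cross terms have absolute value at most

$$\kappa(y_0^2+y_1^2)+a\sum_{r=1}^Ry_r^2-\frac a2(y_1^2+y_R^2)\le\kappa y_0^2+a\sum_{r=1}^Ry_r^2-\frac a2y_R^2.$$

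Since $1\pm\kappa$ and $t\pm a$ lie in $[\nu^{-1},\nu]$, this proves (a).

**The inverse:** The lower right $R\times R$ block of $J$ has diagonal $a\cosh\beta$ and off-diagonal $-a/2$. Its determinant is $(a/2)^R\sinh\{(R+1)\beta\}/\sinh\beta$, and this is at least $\det J$. Cramer's rule gives

$$e_1^\top\Gamma^{-1}w=\frac{\kappa(a/2)^{R-1}}{\det J}\ge ce^{-\beta R}=ce^{-\omega\ell R}\ge cm^{-\omega/2}.$$

The vector $\Gamma^{-1}e_1$ lies in the span of the basis above, so it is constant on $V$. This proves (c).

**Choice of $R$:** By (C.3), both $m$ and the dimension $D$ lie between constant multiples of $e^{2\ell R}$. Take the largest $R\ge2$ with $D\le N$. Then $m\ge c_1N$ for a small enough $c_1$. If no such $R$ exists, $N$ is bounded by a constant, and $\Gamma=(1)$ with $V=\{1\}$ has all the stated properties after decreasing $c_1$. □
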